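# Craig Interpolation for the Logic of Here and There: Nearly Tight Bounds on the Cost of the Second Stage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wernhard's sequent method for interpolation in the propositional logic of here and there (HT) extracts a preliminary interpolant with an additional operator, which a second stage removes via conjunctive normal form. We bound the cost of this stage for Craig interpolants, measured in tree size. A preliminary interpolant of size $n$ and alternation depth $D$ can be converted to an HT interpolant of size $O(n\cdot\min(D,\log n))$. The result respects polarity, except for the literal $\neg p$ in subformulas $p\lor\neg p$. The factor $D$ is optimal for $4\le D\le \log n/(3\log\log n)$. The lower bound is independent of the construction method: there are entailments of size $O(n)$, with one private atom on each side and cut-free proofs of $O(n)$ sequents, all of whose Craig interpolants have size $\Omega(n\log n/\log\log n)$. Hence no method can extract HT interpolants from Mints' sequent system in size linear in the number of sequents.

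## 1. Introduction

Equivalence in the three-valued *logic of here and there* (HT) coincides with strong equivalence of answer set programs [8]. Craig interpolation for HT follows from work of Maksimova [10]. Baaz and Veith [1] gave a construction by substitution, and Heuer and Wernhard [4] one that starts from classical proofs.

Wernhard [13] obtains Craig-Lyndon interpolants from a variation of Mints' sequent system [11]. His first stage is Maehara's method [9]. It yields a preliminary interpolant of size linear in the number of sequents, which may contain an operator $\mathsf{nh}$ that is not definable in HT. The second stage removes $\mathsf{nh}$ by way of conjunctive normal form and can have exponential cost. His conclusion asks whether this stage is necessary and whether the non-polynomial conversion can be avoided. The conversion is studied further, semantically and for Craig and uniform interpolation, in [14].

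We give quantitative answers for Craig interpolants. The second stage needs to increase the size by only a logarithmic factor. Conversely, a factor of $\log n/\log\log n$ is unavoidable, even for a method that ignores the preliminary interpolant. For alternation depth $4\le D\le\log n/(3\log\log n)$ the two bounds meet at $\Theta(nD)$. The lower bound applies in particular to Craig-Lyndon interpolants. The upper bound keeps only part of the polarity condition.

The closest work on size that we know is by ten Cate, Kuijer and Wolter [2]. They reduce interpolation in tabular modal logics with the interpolation property to classical interpolation, with polynomial overhead in DAG size. We consider tree size. In classical and intuitionistic logic, Maehara's method gives interpolants whose tree size is linear in the number of sequents. We know of no earlier result that excludes this for HT.

Both bounds stem from the lack of a constant for the middle truth value. A formula can obtain that value only from an atom that has it, an observation that also underlies [1]. Our conversion searches for such an atom locally, along a balanced decomposition in the style of Spira [12]. The lower bound shows that a cost must be paid at many different scales. It uses restrictions, in the tradition of [3, 5], a descent as in Karchmer-Wigderson games [6], and Khrapchenko's theorem [7].

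After fixing the logics (Sect. 2) and sequent systems (Sect. 3), we present the conversion (Sect. 4). We then define the hard entailments (Sect. 5), prove the lower bound (Sect. 6), and combine the results (Sect. 7). Open issues are collected in Sect. 8.

## 2. Logics

The truth values are $\mathsf F<\mathsf{NF}<\mathsf T$. Conjunction is minimum and disjunction is maximum. The value of $A\to B$ is $\mathsf T$ if that of $A$ is at most that of $B$, and is that of $B$ otherwise. Negation $\neg A$ is evaluated as $A\to\bot$. The value of $\mathsf{nh}(p)$ is $\mathsf F$ if $p$ has value $\mathsf T$, and is $\mathsf T$ otherwise. We write $A\models B$ if $A(I)\le B(I)$ for all assignments $I$. When $I$ is understood, we write, e.g., $A=\mathsf T$ for $A(I)=\mathsf T$.

*HT-formulas* are built from atoms, $\bot$ and $\top$ with $\neg,\land,\lor,\to$. *NHNNF-formulas* are built with $\land,\lor$ from *leaves* of the forms $p$, $\neg p$, $\neg\neg p$, $\mathsf{nh}(p)$, $\bot$, $\top$. Polarity is reversed by $\neg$, by $\mathsf{nh}$, and in the antecedent of $\to$. A *Craig interpolant* of $A$ and $B$ is an HT-formula $C$ with $A\models C\models B$ whose atoms occur in both $A$ and $B$.

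The *size* $|A|$ is the number of occurrences of atoms and constants in $A$. Leaves have *alternation depth* $0$. A conjunction or disjunction of any number of formulas of alternation depth at most $D$ has alternation depth at most $D+1$. Logarithms are binary.

Let $I^t$ be $I$ with $\mathsf{NF}$ changed to $\mathsf T$. The following is standard and follows by induction.

**(P1)** For an HT-formula $A$, we have $A(I)=\mathsf F$ iff $A(I^t)=\mathsf F$. If $A(I)=\mathsf{NF}$, then some atom of $A$ has value $\mathsf{NF}$.

We use three operations on an NHNNF-formula $G$.

- $G^\circ$ is obtained by replacing each $\mathsf{nh}(p)$ with $\neg p$.
- $G[X]$ is obtained by replacing each $\mathsf{nh}(p)$ with $p\to X$.
- The *dual* $\overline G$ is obtained by exchanging $\land$ with $\lor$, $\top$ with $\bot$, and the leaves $p$ with $\mathsf{nh}(p)$ and $\neg p$ with $\neg\neg p$. It reverses all polarities.

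Inspection of the leaves gives the following.

**(P2)** $\overline G=\mathsf T$ iff $G\ne\mathsf T$.

**(P3)** $G^\circ\models G$. The two values agree if no argument of $\mathsf{nh}$ in $G$ has value $\mathsf{NF}$.

**(P4)** If $X=\mathsf{NF}$, then $G[X]=\mathsf T$ iff $G=\mathsf T$.

## 3. Axioms and Rules

Proofs are cut-free trees, and their *length* is the number of sequents. Of Mints' system [11] we need the axioms $L,\Gamma\Rightarrow\Delta,L$ for literals $L$ and $p,\neg p,\Gamma\Rightarrow\Delta$, the usual rules for $\land$ and $\lor$, and these rules:

$$\frac{\Gamma\Rightarrow\Delta,\neg A}{\neg\neg A,\Gamma\Rightarrow\Delta}\qquad \frac{A,\Gamma\Rightarrow\Delta,B\qquad \neg B,\Gamma\Rightarrow\Delta,\neg A}{\Gamma\Rightarrow\Delta,A\to B}$$

$$\frac{\neg A,\Gamma\Rightarrow\Delta\qquad \Gamma\Rightarrow\Delta,A,\neg B\qquad B,\Gamma\Rightarrow\Delta}{A\to B,\Gamma\Rightarrow\Delta}$$

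Wernhard's system [13] adds the axioms $\Gamma\Rightarrow\Delta,p,\mathsf{nh}(p)$ and $\neg p,\Gamma\Rightarrow\Delta,\mathsf{nh}(p)$. For a succedent implication that stems from the right side of the root sequent, it uses $\Gamma\Rightarrow\Delta,\mathsf{nh}(A),B$ as the first premise. That right side must be *body-normalized*, meaning that no antecedent contains an implication.

From a proof of $A\Rightarrow B$ in this system, the first stage computes an NHNNF-formula $C'$ with $A\models C'\models B$. Each atom occurs in $C'$ only with polarities that it has in both $A$ and $B$ [13, Theorem 1]. Each axiom contributes one leaf, and each rule combines the formulas of its premises, using each once. Thus $|C'|$ is at most the length of the proof.

## 4. A Second Stage with Logarithmic Overhead

**Theorem 1.** *Let $C'$ be an NHNNF-formula of size $n\ge2$ and alternation depth $D$. There is an HT-formula $C$ such that*

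1. *$C\models C'$, and $A\models C$ for every HT-formula $A$ with $A\models C'$;*
2. *all atoms of $C$ occur in $C'$, and each occurrence has a polarity that the atom has in $C'$, except possibly for $\neg p$ in subformulas $p\lor\neg p$;*
3. *$|C|=O(n\cdot\min(D,\log n))$.*

*The formula $C$ can be computed from $C'$ in polynomial time.*

The proof occupies this section.

### 4.1. Surrogates

For an NHNNF-formula $G$, let $Z_G$ be the conjunction of $p\lor\neg p$ over all leaves of $G$ that are bare atoms $p$. The empty conjunction is $\top$. The value of $Z_G$ is $\mathsf{NF}$ or $\mathsf T$. We call $G$ *settled* under an assignment if $Z_G=\mathsf T$.

**Definition 2.** A *surrogate* for $G$ is an HT-formula $S$ that takes only the values $\mathsf{NF}$ and $\mathsf T$ and satisfies, under every assignment:

- if $G=\mathsf T$, then $S=\mathsf T$;
- if $G\neq\mathsf T$ and $G$ is not settled, then $S=\mathsf{NF}$.

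If $G$ is a leaf, then $Z_G$ is a surrogate. In general, $G[Z_G]\lor Z_G$ is a surrogate by (P4). It has linearly many distinct subformulas, but its tree size can be quadratic.

**Lemma 3.** *If $S$ is a surrogate for $C'$, then $C:=S\land\neg\neg C'^\circ$ satisfies item 1 of Theorem 1.*

*Proof.* Let $A\models C'$ and fix $I$. The value $C'(I^t)=C'^\circ(I^t)$ is $\mathsf F$ or $\mathsf T$. If it is $\mathsf F$, then (P1) gives $A(I)=C(I)=\mathsf F$.

If it is $\mathsf T$, then $C(I)=S(I)$. A leaf that is $\mathsf T$ under $I^t$ is also $\mathsf T$ under $I$, unless it is a bare atom with value $\mathsf{NF}$. Hence $C'(I)\geq\mathsf{NF}$, and $C'(I)=\mathsf T$ if $C'$ is settled. It follows that $C(I)=S(I)=C'(I)\geq A(I)$. ∎

The arguments of $\mathsf{nh}$ in $\overline G$ are the bare atoms of $G$, and conversely. So (P2) and (P3) give the following.

**Lemma 4.** *Under every assignment:*

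*(i) If $\overline G^{\,\circ}=\mathsf T$, then $G\ne\mathsf T$. The converse holds if $G$ is settled.*

*(ii) Let $S$ be a surrogate for $\overline G$. If $G=\mathsf T$, then $S=\mathsf{NF}$ or $G^\circ=\mathsf T$. If $G\ne\mathsf T$, then $S=\mathsf T$ and $G^\circ\ne\mathsf T$.*

### 4.2. Formulas of Small Alternation Depth

Put $S_G:=Z_G$ for leaves, and

$$S_G:=\Big(\bigwedge_j S_{G_j}\Big)\land\big(\overline G^{\,\circ}\to Z_G\big)\quad\text{if }G=\bigwedge_jG_j,$$

$$S_G:=\Big(\Big(\bigwedge_j S_{\overline{G_j}}\Big)\to Z_G\Big)\lor G^\circ\quad\text{if }G=\bigvee_jG_j.$$

By induction, these are surrogates. For disjunctions, this is immediate from Lemma 4(ii). For a conjunction with $G=\mathsf T$, all conjuncts of $S_G$ are $\mathsf T$ by Lemma 4(i).

Now suppose that the conjunction $G$ is not settled and that $G_j\neq\mathsf T$ for some $j$. If $G_j$ is not settled, then $S_{G_j}=\mathsf{NF}$. If it is settled, then $\overline{G_j}^{\,\circ}=\mathsf T$. Hence $\overline G^{\,\circ}=\mathsf T$, and the last conjunct is $\mathsf{NF}$.

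Each level of the recursion adds $O(n)$ to the size. The total is $O(nD)$.

### 4.3. Formulas of Arbitrary Depth

A *context* $K$ is a nonempty sequence of *steps* $\star_1G_1,\dots,\star_kG_k$, with $\star_j\in\{\land,\lor\}$ and NHNNF-formulas $G_j$. Its size is $\sum_j|G_j|$. We put
$$K\langle Y\rangle:=(\cdots(Y\star_1G_1)\cdots)\star_kG_k.$$
Let $Z_K:=Z_{K\langle\top\rangle}$, and call $K$ settled if $Z_K=\mathsf T$.

Under a given assignment, $K$ behaves in one of three ways. It is *rejecting* if $K\langle Y\rangle$ is never $\mathsf T$, *accepting* if $K\langle Y\rangle$ is always $\mathsf T$, and *transparent* if $K\langle Y\rangle=\mathsf T$ holds exactly when $Y=\mathsf T$.

A *surrogate for $K$* is an HT-formula $S_K\langle\cdot\rangle$ with a single occurrence of a hole, such that under every assignment and for $Y\in\{\mathsf{NF},\mathsf T\}$:

- $S_K\langle Y\rangle\in\{\mathsf{NF},\mathsf T\}$;
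- unless $K$ is both settled and rejecting, $S_K$ is *exact*, that is, $S_K\langle Y\rangle=\mathsf T$ iff $K\langle Y\rangle=\mathsf T$.

We construct surrogates for formulas and contexts simultaneously. Leaves are treated as before.

**Formulas with $|G|\geq 2$.** Descend from the root of $G$ to a leaf $L$, always entering a largest argument. Let $K$ consist of the step $\land L$, followed by the steps met on the way back to the root. Then $K\langle\top\rangle$ is equivalent to $G$, and each step has size at most $|G|/2$. The formula $S_G:=S_K\langle\top\rangle$ is a surrogate for $G$.

**Single steps.** Put
$$S_{\land G}\langle Y\rangle:=Y\land S_G,\qquad S_{\lor G}\langle Y\rangle:=(S_{\overline G}\to Y)\lor G^\circ .$$
The first is a surrogate by Definition 2. The second is always exact by Lemma 4(ii).

**Longer contexts.** Split $K$ into consecutive parts $K_1,K_2,K_3$, where $K_2$ is a single step and the other two have size at most $|K|/2$. Empty parts are omitted. Let $S_K$ be the composition, in this order, of the maps
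$$Y\;\mapsto\; S_{K_j}\langle Y\rangle\land\big(\overline{K_j\langle\top\rangle}^{\,\circ}\to Z_K\big).$$
All of them preserve $\{\mathsf{NF},\mathsf T\}$.

Suppose that $K$ is not settled. By Lemma 4(i), the added conjunct is $\mathsf T$ if $K_j$ is not rejecting, and is $\mathsf{NF}$ if $K_j$ is settled and rejecting. Thus each map is exact, and so is their composition.

Suppose that $K$ is settled and not rejecting. Then the added conjuncts are $\mathsf T$. Either all parts are transparent, or the last non-transparent part is accepting. In the first case all maps are exact. In the second, the maps for that part and all later parts are exact, which forces the output $\mathsf T$. Hence $S_K$ is a surrogate.

**Size and polarity.** Each call adds material linear in the size of its argument. The sizes of the arguments of its subcalls sum to at most that size. Within four successive calls the size is halved or a leaf is reached. The total size is therefore $O(n\log n)$.

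In both constructions, duals are placed in antecedents, and holes and all other parts are placed positively. By induction, only the literals $\neg p$ of the formulas $Z_G$ and $Z_K$ can introduce a new polarity. With Lemma 3, this proves Theorem 1. ∎

## 5. Entailments with Short Proofs

Fix $d\ge2$ and $m\ge d^4$. Let $[m]=\{1,\dots,m\}$ and $N=(2m)^d$. For each of the $N$ *indices* $(b,a)\in\{0,1\}^d\times[m]^d$, take two atoms $p_{b,a}$ and $q_{b,a}$. With two further atoms $z$ and $w$, define

$$G:=\bigwedge_{a_d\in[m]}\ \bigvee_{b_d\in\{0,1\}}\cdots\bigwedge_{a_1\in[m]}\ \bigvee_{b_1\in\{0,1\}}\big(p_{b,a}\lor\mathsf{nh}(q_{b,a})\big),$$

$$A:=\neg\neg z\land(z\to G^\circ)\land G[z],\qquad B:=\neg w\lor G[w].$$

The formula $G$ has size $2N$ and alternation depth $2d$. The HT-formulas $A$ and $B$ have size $O(N)$, and $B$ is body-normalized.

**Lemma 5.**

*(i) $A\models G\models B$.*

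*(ii) $A\Rightarrow B$ has proofs of length $O(N)$ in Mints' system and in Wernhard's.*

*(iii) Let $C$ be a Craig interpolant of $A$ and $B$, and let $G(I^t)=\mathsf T$. Then $C(I)=\mathsf T$ iff $G(I)=\mathsf T$.*

*Proof.* (i) If $A\neq\mathsf F$, then $z\ne\mathsf F$, and hence $G\geq G^\circ>\mathsf F$. If $A=\mathsf T$, then either $z=\mathsf T$ and $G^\circ=\mathsf T$, or $z=\mathsf{NF}$ and (P4) applies. In both cases $G=\mathsf T$. For the second entailment, $w=\mathsf F$ gives $B=\mathsf T$. Otherwise $\mathsf{nh}(q)\le(q\to w)$ for every $q$, and so $G\le G[w]$.

(ii) Decompose the outer conjunction of $A$, the outer disjunction of $B$, and $\neg\neg z$. Then apply the antecedent rule to $z\to G^\circ$. Its first premise is an axiom, with $\neg z$ on both sides. Up to unused side formulas, the other two are
$$G[z]\Rightarrow G[w],z,\neg w\qquad\text{and}\qquad G^\circ\Rightarrow G[w],\neg w .$$
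In each, decompose the two copies of $G$ in parallel, with two inferences per connective. This leaves $O(N)$ sequents of the forms
$$p\Rightarrow p,\qquad \neg q\Rightarrow q\to w,\neg w,\qquad q\to z\Rightarrow q\to w,z,\neg w .$$
The first is an axiom. In the other two, decompose $q\to w$. The second premise has $\neg w$ on both sides. The first premise has $q$ in the antecedent in Mints' system, and $\mathsf{nh}(q)$ in the succedent in Wernhard's. For the second form, it is an axiom. For the third form, decomposing $q\to z$ gives three axioms, which respectively contain $\neg q$ in the antecedent, $q$ in the succedent, and $z$ on both sides.

(iii) Give $z$ and $w$ the value $\mathsf{NF}$, which does not affect $C$ or $G$. By (P1), $G^\circ\ne\mathsf F$. So $A$ and $B$, and hence $C$, have the value of $G[z]$. Now apply (P4). ∎

## 6. A Lower Bound for All Craig Interpolants

**Theorem 6.** *For $d\geq2$ and $m\geq d^4$, every Craig interpolant of the formulas $A$ and $B$ of Sect. 5 has more than $dN/32$ atom occurrences.*

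Throughout this section, $C$ is a Craig interpolant with $\rho N$ atom occurrences, and we assume $\rho\le d/32$ for a contradiction. Subformulas of $C$ are understood as occurrences.

We restrict $C$ so that it has to compare many pairs of atoms. The restriction is made at one of $d$ scales. An atom with few occurrences can behave non-monotonically in small subformulas at only a few of these scales. On the other hand, the comparisons are impossible if the small subformulas are monotone.

### 6.1. Tests

A *test* consists of a level $i\in\{1,\dots,d\}$, a vector $\beta\in\{0,1\}^d$, and two vectors $a^j,c^j\in[m]^d$ for each $j\in[m]^{d-i+1}$. Components $i,\dots,d$ of $a^j$ and $c^j$ are required to equal $j$. Let $\beta'$ be $\beta$ with component $i$ flipped. The test has $M=m^{d-i+1}$ *pairs* of *live* atoms
$$p_j:=p_{\beta,a^j},\qquad q_j:=q_{\beta',c^j}.$$

The other atoms receive fixed values. Each non-live $q_{b,a}$ is $\mathsf T$. A non-live $p_{b,a}$ is $\mathsf T$ if $b\in\{\beta,\beta'\}$ and $q_{b,a}$ is not live. Otherwise it is $\mathsf F$. The *assignments of the test* are those that, in addition, give the live atoms values in $\{\mathsf{NF},\mathsf T\}$. They all have the same $I^t$.

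Under these assignments, $p_{b,a}\lor\mathsf{nh}(q_{b,a})$ is $\mathsf F$ for $b\notin\{\beta,\beta'\}$. At the index of a live atom it evaluates as $p_j$ or $\mathsf{nh}(q_j)$. At the remaining indices it is $\mathsf T$. Thus $G$ evaluates as $\bigwedge_j(p_j\lor\mathsf{nh}(q_j))$, and $G(I^t)=\mathsf T$. Lemma 5(iii) and (P1) give two properties.

**(T1)** $C=\mathsf T$ iff there is no $j$ with $p_j=\mathsf{NF}$ and $q_j=\mathsf T$.

**(T2)** Each subformula of $C$ is $\mathsf F$ under all assignments of the test or under none. Hence negations have constant value, and so do implications whose consequent contains no live atom.

### 6.2. Light Subformulas

For $b\in\{0,1\}^d$, let $\mu_b(U)$ count the occurrences in $U$ of atoms $p_{b',a}$ and $q_{b',a}$ such that $b'$ differs from $b$ in at most one component. Put $s_i=m^i/d$ for $0\le i\le d$. In a test of level $i$, a subformula $U$ is *light* if
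$$\mu_\beta(U)+\mu_{\beta'}(U)\le s_i,$$
and *heavy* otherwise. Subformulas of light formulas are light. Atoms and constants are light, since $s_i\ge2$ for $i\geq1$.

An *$x$-node* of $C$ is an occurrence of the atom $x$, or a binary subformula with $x$ in both arguments. If $x$ has $\mathrm{occ}(x)$ occurrences, there are at most $2\,\mathrm{occ}(x)$ such nodes. For an $x$-node $V$, let $V^\uparrow$ be the smallest implication that has $V$ within its antecedent, if there is one. These notions do not depend on the test.

A live atom $x$ is *tangled* if, for some $x$-node $V$, the formula $V^\uparrow$ is light and contains a live atom other than $x$.

**Lemma 7.** *If the live atom $x$ is not tangled, then every light subformula $U$ is non-decreasing in $x$ on the assignments of the test.*

*Proof.* We use induction on $U$. Suppose that $U$ contains no live atom other than $x$. By (P1), it is either constantly $\mathsf F$, or is $\mathsf T$ for $x=\mathsf T$, and the claim holds.

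Otherwise, atoms, conjunctions and disjunctions are immediate, and negations are constant. Let $U=U_1\to U_2$. It suffices to show that the value of $U_1$ does not depend on $x$.

Assume that $x$ occurs in $U_1$. Let $V$ be the smallest subformula of $U_1$ that contains all these occurrences. It is an $x$-node. The implication $V^\uparrow$ lies in $U$ and is therefore light. As $x$ is not tangled, $V^\uparrow$ contains no other live atom. So $V^\uparrow\neq U$, and $V^\uparrow$ lies in $U_1$. By the choice of $V$, its consequent does not contain $x$ either. By (T2), $V^\uparrow$ is constant. Since it contains all occurrences of $x$ in $U_1$, the claim follows. ∎

### 6.3. Comparing Pairs with Monotone Subformulas

We use the following result.

**Khrapchenko's theorem [7].** *Let a classical formula over $\land,\lor,\neg$ with $k$ variable occurrences take one truth value on $X\subseteq\{0,1\}^r$ and the other on $Y\subseteq\{0,1\}^r$. If $E$ is the set of pairs in $X\times Y$ at Hamming distance one, then $|E|^2\le k\,|X|\,|Y|$.*

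For a test, let $r$ be the number of pairs in which neither atom is tangled. Let $\ell$ be the number of occurrences of live atoms in $C$, and let $h$ be the number of minimal heavy subformulas.

**Lemma 8.** $r^2\le4h\ell$.

*Proof.* Assume $r\geq1$, and fix both atoms of each of the other pairs to $\mathsf T$. By Lemma 7, light subformulas are monotone in the remaining live atoms. By (T1), $C$ is not monotone in them, so $C$ is heavy.

The heavy subformulas form a tree with $h$ leaves. Partition it into $h$ descending paths, by choosing for each heavy subformula one heavy argument, if there is any, to continue its path. A *twig* is a light argument of a heavy subformula. Its parent is binary, because a negation is heavy iff its argument is. Assign each twig to the path of its parent. Order the twigs of a path from top to bottom, and left before right. Every atom occurrence lies in exactly one twig.

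Under an assignment, a twig is *blocking* if

- it is a conjunct or an antecedent and has value $\mathsf{NF}$, or
- it is a disjunct or a consequent and has value $\mathsf T$.

By (T2), if a twig is blocking under two assignments of the test, then its parent has the same value under both. The *leader* of a path is its first blocking twig, if there is one.

Identify the cube $\{0,1\}^r$ with the assignments that give each remaining pair the values $(\mathsf{NF},\mathsf{NF})$ or $(\mathsf T,\mathsf T)$.

*Claim. For each edge of the cube, some twig is a leader at one endpoint and is not blocking at the other.*

Let $I$ and $J$ be the endpoints, where the pair $(p_j,q_j)$ is $(\mathsf{NF},\mathsf{NF})$ in $I$ and $(\mathsf T,\mathsf T)$ in $J$. Let $I'$ be $I$ with only $q_j$ raised to $\mathsf T$. By (T1), $C(I)\ne C(I')$.

Descend from $C$ through heavy subformulas whose values under $I$ and $I'$ differ. Stop as soon as the current subformula has an argument that is a twig with differing values, and let $W$ be the leftmost such argument. The descent enters a path only at its top. So each twig that precedes $W$ on its path has the same value under $I$ and $I'$, while the values of its parent differ. Such a twig is therefore not blocking under $I$.

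By monotonicity and (T2), $W(I)=\mathsf{NF}$ and $W(I')=W(J)=\mathsf T$. Hence $W$ is blocking under exactly one of $I$ and $J$. If it is blocking under $I$, then it is the leader there, as required. If it is blocking under $J$, then the leader of its path under $J$ is $W$ or an earlier twig. That twig is not blocking under $I$. This proves the claim.

For a twig $W$, let $X_W$ be the set of vertices at which it is a leader, and $Y_W$ the set at which it is not blocking. Let $E_W$ be the set of edges between these sets, and let $\ell_W$ be the number of occurrences of live atoms in $W$.

On the cube, the condition $W=\mathsf T$ is expressed by a classical formula with at most $\ell_W$ variable occurrences. To obtain it, replace constant subformulas by Boolean constants, read the remaining implications classically, and use one variable for both atoms of a pair. If $X_W$ is nonempty, then this formula separates $X_W$ from $Y_W$, by (T2). Khrapchenko's theorem gives
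$$|E_W|\le\sqrt{\ell_W\,|X_W|\,2^r}.$$

Each vertex has at most $h$ leaders, so $\sum_W|X_W|\le h\,2^r$. Also $\sum_W\ell_W=\ell$. By the claim and the Cauchy-Schwarz inequality,
$$r\,2^{r-1}\le\sum_W|E_W|\le2^r\sqrt{h\ell}.\qquad∎$$

### 6.4. Choosing a Test

Choose $i$ and $\beta$ uniformly and independently, and then all $a^j$ and $c^j$ uniformly and independently. We estimate $r$, $\ell$ and $h$.

**Tangled pairs.** Choose also a pair $j$ uniformly, and let $x$ be $p_j$. The index $(b,a)$ of $x$ is uniform among the $N$ indices and independent of $i$. Given $x$ and $i$, each other atom is live with probability at most $m^{1-i}$. All occurrences of atoms that can be live are counted by $\mu_b$, because $b\in\{\beta,\beta'\}$. The same statements hold for $x=q_j$.

Condition on $x$, and fix an $x$-node $V$ for which $V^\uparrow$ exists. The number $\mu_b(V^\uparrow)$ is then fixed. If $V$ witnesses that $x$ is tangled, one of two events occurs.

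- $s_{i-1}<\mu_b(V^\uparrow)\le s_i$. This holds for at most one $i$, so it has probability at most $1/d$.
- $\mu_b(V^\uparrow)\le s_{i-1}$ and $V^\uparrow$ contains another live atom. For each $i$, this has probability at most $s_{i-1}m^{1-i}=1/d$.

Thus $x$ is tangled with probability at most $4\,\mathrm{occ}(x)/d$. Averaging over the indices, and adding the bounds for $p_j$ and $q_j$, gives
$$\mathbb E[1-r/M]\le 4\rho/d\le1/8.$$

**Live occurrences.** Given $i$, each atom is live with probability $M/N$. Hence $\mathbb E[\ell/M]=\rho$.

**Heavy subformulas.** Minimal heavy subformulas are disjoint, so $h\le(\mu_\beta(C)+\mu_{\beta'}(C))/s_i$. Given $i$, both $\mu_\beta(C)$ and $\mu_{\beta'}(C)$ have expectation $(d+1)\rho N/2^d=(d+1)\rho m^d$. Hence
$$\mathbb E[h/M]\le 2d(d+1)\rho/m.$$

By Markov's inequality, each of the following fails with probability at most $1/4$:
$$r\ge M/2,\qquad \ell\le4\rho M,\qquad h\le8d(d+1)\rho M/m.$$
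So some test satisfies all three. For this test, Lemma 8 gives $M^2/4\le128\,d(d+1)\rho^2M^2/m$. Therefore
$$m\le512\,d(d+1)\rho^2\le d^3(d+1)/2<d^4,$$
contradicting $m\geq d^4$. This proves Theorem 6. ∎

## 7. The Size of Craig Interpolants for HT

Given an HT-formula $A$ and an NHNNF-formula $C'$ with $A\models C'$, the task of the second stage is to find an HT-formula $C$ over the atoms of $C'$ with $A\models C\models C'$. Its *cost* is the least size of such a $C$.

**Theorem 9.** *For sufficiently large $n$, the following hold.*

1. *For $4\le D\le\log n/(3\log\log n)$, the worst-case cost of the second stage on formulas $C'$ of size at most $n$ and alternation depth at most $D$ is $\Theta(nD)$, with absolute constants.*
2. *From every proof of length $n$ in Wernhard's system, a Craig interpolant of size $O(n\log n)$ can be computed in polynomial time.*
3. *There are HT-formulas $A,B$ of size $O(n)$, each with a single private atom, such that $A\Rightarrow B$ has proofs of length $O(n)$ in both Mints' and Wernhard's systems, and every Craig interpolant has size $\Omega(n\log n/\log\log n)$.*

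*Proof.* The upper bounds follow from Theorem 1 and Sect. 3.

For the lower bound in item 1, put $d=\lfloor D/2\rfloor$. Then $1+d(1+4\log d)\le1+\frac56\log n\le\log n$, that is, $2(2d^4)^d\le n$. Let $m$ be the largest integer with $2(2m)^d\le n$. Then $m\ge d^4$. Since $(1+1/m)^d\le2$, we also have $N\ge n/4$. The formula $G$ of Sect. 5 has size at most $n$ and alternation depth at most $D$. By Lemma 5(i), any result of the second stage for $A$ and $G$ is a Craig interpolant of $A$ and $B$. By Theorem 6, its size exceeds $dn/128$.

For item 3, take the largest admissible $D$ and use Lemma 5(ii). ∎

Item 3 limits every attempt to dispense with the second stage. Consider a method that assigns an HT-formula to each sequent of a proof. Suppose that axioms receive formulas of bounded size, and that a conclusion receives a formula whose size exceeds the total for its premises by at most a constant. The result then has size linear in the length of the proof. So no such method yields Craig interpolants for all proofs in either system, whatever annotations or invariants it uses.

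Item 3 also bounds the cost of eliminating one atom. The strongest HT consequence of $A$ without $z$ is a Craig interpolant of $A$ and $B$ when written over the remaining atoms of $A$. So is the weakest HT-formula without $w$ that entails $B$, written over the remaining atoms of $B$. Thus right- and left-uniform interpolation for a single atom can each require size $\Omega(n\log n/\log\log n)$. In classical logic, size $2n$ suffices.

## 8. Conclusion

For Craig interpolants, the exponential second stage can be replaced by one with logarithmic overhead. Up to a factor of $\log\log n$, no method does better in the worst case. In the range of Theorem 9(1), the worst-case overhead is proportional to the alternation depth.

The remaining factor is open. It arises because our proof needs a fan-in $m$ that is polynomial in $d$. A version of Theorem 6 with constant fan-in would give $\Theta(n\log n)$.

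The bounds concern tree size and the number of sequents. With shared subformulas the overhead is constant (Sect. 4.1). We do not claim that the upper bound extends to the full polarity condition. It does respect that condition for all atom occurrences outside negations. This is related to the distinction between negated and unnegated roles of atoms proposed in [13], whose effect on size deserves further study.
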